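# CROSS-VALIDATION OF PREDICTION FUNCTIONS WITH DATA-DEPENDENT KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction function of a stationary ergodic Markov process is estimated on a cube by least squares splines. The knots are computed from the series, and their number is chosen by leave-one-out cross-validation. We assume a marginal density bounded above and below on the cube, a bounded density of transition into it, a finite positive error variance, and models of dimension $o(n/\log n)$. Suppose that the $k$ cells on each axis have comparable lengths and, on a fixed scale, total imbalance $O_P(\sqrt{k/n})$, uniformly in $k$. Then cross-validation is asymptotically optimal, provided the prediction function is not a spline on the limiting knots. Knots at the sample quantiles qualify when the strong mixing coefficients are summable, which proves a conjecture of Burman and Nolan (1992). For linear splines in one variable, the order $\sqrt{k/n}$ cannot be enlarged by any factor tending to infinity with $k$.

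**Keywords.** Cross-validation; B-splines; sample quantiles; Markov chain; asymptotic optimality; finite variance.

## 1. INTRODUCTION

Cross-validation (Stone, 1974; Geisser, 1975) is a standard way to decide how many knots a regression spline should have. Burman and Nolan (1992) proved that it remains asymptotically optimal when the data form a Markov chain. Their theorem concerns equispaced knots. Their numerical work, like many applications, puts the knots at sample quantiles, and they conjectured in their Remark 2 that the theorem survives this change. We prove the conjecture and measure how strongly the knots may depend on the data.

To see the difficulty, write $Y_i=m(X_i)+\varepsilon_i$. Let $m_t$ be the best approximation to $m$ by splines with knots $t$, and let $W_t$ be the kernel of the corresponding projection. Apart from a term free of $t$, the cross-validation score differs from the loss by approximately

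$$-\frac{2}{n^2}\sum_{i\ne j}\varepsilon_i\varepsilon_jW_t(X_i,X_j)-\frac2n\sum_i\varepsilon_i\{m_t(X_i)-m(X_i)\}.\tag{1.1}$$

For fixed $t$, both sums are martingales. For independent pairs, knots computed from the $X_i$ can be made fixed by conditioning. In an autoregression this is impossible, because the $X_i$ determine the errors. Consistency of the knots is not enough either: we show that cross-validation can fail when the knots fluctuate only slightly more than sample quantiles do.

Our proof shows that the likely configurations of $k$ knots can be approximated, to the accuracy that (1.1) requires, by $e^{o(k)}$ fixed configurations. A maximal inequality over all scales then reduces the problem to bounded errors. As a result only two moments are needed, whereas Burman and Nolan assume all moments and remark that eight would do.

For independent observations, optimality of cross-validation for least squares was established by Li (1987), Andrews (1991) and Hansen (2014), under at least four moments. Cattaneo *et al.* (2024) analyse quantile knots, also for independent data. For mixing series, Härdle and Vieu (1992), Yao and Tong (1998) and Xia and Li (2002) study cross-validated bandwidths. Baraud *et al.* (2001) select among fixed spaces by penalization, with risk bounds that hold up to a constant factor. Garnier *et al.* (2022) treat hold-out selection for Markov chains. We know of no optimality theorem for cross-validation in which the knots depend on the errors.

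Section 2 states the main results. Section 3 gives two examples, the second showing sharpness. Section 4 collects the lemmas, and Section 5 contains the proofs.

## 2. THE MAIN RESULT

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z$, be stationary and ergodic, and put $\mathcal B_i=\sigma(X_j,Y_{j-1}:j\le i)$. Assume that the law of $(Y_i,X_{i+1})$ given $\mathcal B_i$ depends only on $X_i$. This covers independent pairs. It also covers a Markov series $\xi_i$ of order $d$, with $X_i=(\xi_i,\dots,\xi_{i-d+1})$ and $Y_i=\xi_{i+1}$.

Write $F$ for the law of $X_1$, $P^j$ for the $j$-step transition kernel of $(X_i)$, and $I=[0,1]^d$. From $Z_1,\dots,Z_n$ we estimate $m(x)=E(Y_1\mid X_1=x)$ on $I$. Functions on $I$ are extended by zero, and $\varepsilon_i=\{Y_i-m(X_i)\}1_I(X_i)$.

A *knot system of order $k$* is an array $t$ with $0=t_{a,0}<\dots<t_{a,k}=1$ for $1\le a\le d$. Fix a degree $v\ge1$. Let $S_t$ be the tensor product of the $d$ spaces of splines of degree $v$ and class $C^{v-1}$ with these knots. Let $\hat m_t$ be the least squares fit in $S_t$, and $\hat m_{t,-i}$ the fit without $Z_i$. Define

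$$\mathrm{CV}_t=\frac1n\sum_{i=1}^n\{Y_i-\hat m_{t,-i}(X_i)\}^21_I(X_i),\qquad L_t=\int_I(\hat m_t-m)^2\,dF .$$

For each $k\le K_n$ a system $\hat t_k$ of order $k$ is computed from the whole sample. It is not recomputed when a pair is left out. Write $\mathrm{CV}(k)$ and $L(k)$ for the values at $\hat t_k$, and let $\hat k$ minimize $\mathrm{CV}(k)$ over $k\le K_n$.

Fix $\gamma\ge1$, and let $\mathcal T_k$ be the set of systems of order $k$ whose spacings all lie in $[1/(\gamma k),\gamma/k]$. Fix increasing bijections $\Psi_1,\dots,\Psi_d$ of $[0,1]$ that are Lipschitz with Lipschitz inverses. The *imbalance* of $t$ is

$$\Delta(t)=\sum_{a=1}^d\sum_{j=1}^k\Big|\Psi_a(t_{a,j})-\Psi_a(t_{a,j-1})-\frac1k\Big| .$$

It vanishes at the system $q_k$ with knots $\Psi_a^{-1}(j/k)$. We take $\gamma$ large enough that $q_k\in\mathcal T_k$ for all $k$. Our condition on the knots is that, for some such $\gamma$ and $\Psi_a$,

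$$P(\hat t_k\in\mathcal T_k\text{ for all }k\le K_n)\to1,\qquad \max_{k\le K_n}\sqrt{n/k}\;\Delta(\hat t_k)=O_P(1).\tag{K}$$

Subject to (K), the knots may depend on the data in any way.

**THEOREM 2.1.** *Suppose that (K) holds and that*

*(i) $F$ has a density on $I$ that is bounded above and away from zero;*

*(ii) for some $r\ge1$ and $c_0\ge1$, $P^r(x,A)\le c_0F(A)$ for all $x$ and all Borel $A\subset I$;*

*(iii) $E\{Y_1^21_I(X_1)\}<\infty$ and $E\varepsilon_1^2>0$;*

*(iv) $K_n^d\log n/n\to0$.*

*Then, for every $\eta>0$,*

$$\Big\{L(\hat k)-(1+\eta)\min_{k\le K_n}L(k)\Big\}_+=O_P(1/n).\tag{2.1}$$

*If in addition $m$, as an element of $L^2(I)$, belongs to none of the spaces $S_{q_k}$, then*

$$\frac{L(\hat k)}{\min_{k\le K_n}L(k)}\to^P1.\tag{2.2}$$

Let $N$ be the number of $X_1,\dots,X_n$ that fall in $I$. The *sample quantile knots* take $\hat t_{k,a,j}$, for $0<j<k$, to be the $\lceil jN/k\rceil$th smallest $a$th coordinate of these points. Let $F_a$ be the distribution function of the $a$th coordinate of $X_1$ given $X_1\in I$. Let $\alpha(j)$ be the strong mixing coefficients of $(X_i)$.

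**THEOREM 2.2.** *Under (i), (ii), (iv) and $\sum_j\alpha(j)<\infty$, the sample quantile knots satisfy (K) with $\Psi_a=F_a$. Hence, if (iii) also holds, Theorem 2.1 applies to them.*

**REMARKS**

1. The theorem of Burman and Nolan is the case of equispaced knots with $d=r=1$, summable $\varphi$-mixing, bounded conditional moments of every order, and $K_n=n^{1-\alpha}$ for some $\alpha>0$. We take their density conditions in the form in which their proof uses them. Their Lemma 4.1(a) needs the lower bound in (i). Their (5.11) uses the bound on the transition density for every value of the conditioning variable.

2. For a series of order $d$ whose one-step transition density is bounded on $[0,1]$, uniformly in the past, (i) implies (ii) with $r=d$. This gives the extension to tensor-product splines conjectured in their Remark 3, with the same number of cells on each axis.

3. No smoothness of $m$ is assumed, and $m$ may be unbounded. Condition (iii) says only that the prediction error on $I$ is finite and cannot be reduced to zero.

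4. The conclusions concern convergence and tightness in probability. They therefore persist under any initial law that is absolutely continuous with respect to $F$.

## 3. TWO EXAMPLES

### 3.1. *An autoregression with heavy tails*

Let $\xi_{i+1}$ equal $m(\xi_i,\dots,\xi_{i-d+1})$ plus an independent innovation, where $m$ is bounded and measurable. Let the innovations be identically distributed, with mean zero, finite variance and a bounded, positive, continuous density.

The $d$-step transition density on $I$ then lies between two positive constants. Doeblin's condition holds, so the stationary process mixes geometrically and satisfies (i)–(iii). Both theorems apply under (iv), for instance with Student innovations on three degrees of freedom.

### 3.2. *A knot rule that defeats cross-validation*

Sample quantiles have the multinomial order of imbalance, $\sqrt{k/n}$. No larger order can be allowed in (K).

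**THEOREM 3.1.** *Let $d=v=1$, $Y_i=X_{i+1}$ and $\Psi_1(x)=x$, and let $a_k$ be positive numbers tending to infinity. There exist*

- *a stationary Markov chain on $[0,1]$, with transition density between $1/2$ and $3/2$, whose prediction function is continuous and is not a linear spline;*
- *a sequence $K_n\to\infty$ satisfying (iv);*
- *knots $\hat t_k\in\mathcal T_k$, with $\gamma=2$ and $\Delta(\hat t_k)\le a_k\sqrt{k/n}$ for all $k$ and $n$;*

*such that*

$$\limsup_{n\to\infty}P\Big\{L(\hat k)\ge\tfrac32\min_{k\le K_n}L(k)\Big\}=1 .$$

The mechanism is related to the familiar fact that fitted knots use up degrees of freedom (Owen, 1991). A small displacement of the knots adds a step function to the approximation error, and this step function can be aligned with the noise.

## 4. PRELIMINARIES

Let $F_n$ be the empirical law of $X_1,\dots,X_n$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I,F)$, and add a subscript $n$ for averages over the sample. For example, $\langle\varepsilon,g\rangle_n=n^{-1}\sum_i\varepsilon_ig(X_i)$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$ or $t$.

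Let $\Pi_t$ be the orthogonal projection on $S_t$, and put $m_t=\Pi_tm$. Let $B_\nu$ be the tensor-product B-splines, with boundary knots of full multiplicity, so that $\sum_\nu B_\nu=1$. With $A_t$ their Gram matrix, the kernel of $\Pi_t$ is $W_t(x,y)=B(x)'A_t^{-1}B(y)$.

Write $t\cup t'$ for the merged knots of two systems, a common knot being counted once. Then $S_t+S_{t'}\subset S_{t\cup t'}$. Let $\mathcal S_\kappa$ be the union of the spaces $S_{t\cup t'}$ with $t\in\mathcal T_k$, $t'\in\mathcal T_l$ and $\max(k,l)=\kappa$.

**LEMMA 4.1.** *Assume (i) and (iii).*

*(a) The supports of the B-splines of a space in $\mathcal S_\kappa$ have sides between $c/\kappa$ and $C/\kappa$. For $g=\sum\theta_\nu B_\nu$ in that space, $\|g\|^2\asymp\kappa^{-d}\sum\theta_\nu^2$.*

*(b) If $I$ is divided into $J^d$ equal cubes $Q$, with $J\ge\kappa$, then $J^{-d}\sum_Q\operatorname{osc}_Q(g)^2\le C(\kappa/J)\|g\|^2$ for $g\in\mathcal S_\kappa$.*

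*(c) For $t\in\mathcal T_k$, $W_t(x,x)\asymp k^d$ on $I$. The matrix $|A_t^{-1}|$ of absolute values of the entries of $A_t^{-1}$ has norm at most $Ck^d$.*

*(d) There is a sequence $\omega_k\to0$ such that, for $t,t'\in\mathcal T_k$ with $\delta=k|t-t'|_\infty\le1$,*

$$\|\Pi_t-\Pi_{t'}\|\le C\delta,\qquad\|m_t-m_{t'}\|\le\omega_k\delta .$$

**LEMMA 4.2.** *Assume (i), (ii) and (iv).*

*(a) For a fixed integer $M\ge1$, divide $I$ into $(MK_n)^d$ equal cubes $Q$. Then $\max_Q|F_n(Q)/F(Q)-1|\to^P0$.*

*(b) Uniformly over $g\in\mathcal S_\kappa$ and $\kappa\le K_n$, $\|g\|_n^2=\{1+o_P(1)\}\|g\|^2$.*

*(c) For nonrandom $h_n\in L^2(I,F)$, and uniformly over the same $g$, $\langle h_n,g\rangle_n-\langle h_n,g\rangle=o_P(1)\|h_n\|\|g\|$.*

Let $\mathcal D_j$ be the partition of $I$ into dyadic cubes of side $2^{-j}$. Let $e_i=e(Z_i)$ be square integrable and zero when $X_i\notin I$. Call $e$ *centred* if $E(e_i\mid X_i)=0$. With $R$ ranging over boxes with sides parallel to the axes, define

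$$M_e(Q)=\max_{l\le n}\sup_{R\subset Q}\Big|\sum_{i\le l}\big[e_i1_R(X_i)-E\{e_i1_R(X_i)\mid\mathcal B_{i-r}\}\big]\Big|,$$

$$\Lambda(e)=\frac1n\sup_{j\ge0}\sum_{Q\in\mathcal D_j}M_e(Q)^2 .$$

For centred $e$ the conditional expectations vanish.

**LEMMA 4.3.** *Assume (i) and (ii).*

*(a) $E\Lambda(e)\le CEe_1^2$, with $C$ independent of $e$. The same holds if cubes and boxes are replaced by intervals for a single coordinate of $X_i$.*

*(b) If $e$ is centred and $g\in\mathcal S_\kappa$, then $|\langle e,g\rangle_n|\le C\{\Lambda(e)\kappa^d/n\}^{1/2}\|g\|$. For the B-splines of any $t\in\mathcal T_k$,*

$$\sum_\nu\max_{l\le n}\Big\{\sum_{i\le l}e_iB_\nu(X_i)\Big\}^2\le Cn\Lambda(e).$$

**LEMMA 4.4.** *Given $D_1,\rho>0$, there is a constant $D_2$ with the following property. For all $k$ and $n$, the set $\{t\in\mathcal T_k:\Delta(t)\le D_1\sqrt{k/n}\}$ has a subset $\mathcal N_k$ of at most $e^{\rho k}$ elements such that each of its members $t$ satisfies $k|t-t'|_\infty\le D_2\sqrt{k/n}$ for some $t'\in\mathcal N_k$.*

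These lemmas are proved at the end of Section 5.

## 5. THE PROOFS

We follow the plan of Li (1987) and of Burman and Nolan, comparing score and loss on the scale of the risk. For $t\in\mathcal T_k$ put

$$b_t=\|m-m_t\|^2,\qquad V_t=b_t+k^d/n .$$

Choose a nonrandom $t^\circ\in\bigcup_{k\le K_n}\mathcal T_k$ at which $V_t$ is at most twice its infimum over this union. Put $m^\circ=m_{t^\circ}$ and $g_t=m_t-m^\circ$. If $\kappa$ is the larger of the orders of $t$ and $t^\circ$, then

$$g_t\in\mathcal S_\kappa,\qquad\|g_t\|^2\le6V_t,\qquad\kappa^d\le2nV_t.\tag{5.1}$$

For centred $e$ define

$$u_t(e)=\frac1n\sum_ie_iW_t(X_i,\cdot),\qquad\tau_t(e)=\frac1{n^2}\sum_ie_i^2W_t(X_i,X_i),$$

and omit the argument when $e=\varepsilon$. The function $u_t(e)$ represents the functional $g\mapsto\langle e,g\rangle_n$ on $S_t$. By Lemmas 4.1(c) and 4.3(b),

$$\|u_t(e)\|^2\le C\Lambda(e)\frac{k^d}n,\qquad\tau_t(e)\asymp\|e\|_n^2\frac{k^d}n,\qquad|\langle e,g_t\rangle_n|\le C\Lambda(e)^{1/2}V_t.\tag{5.2}$$

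Let $t,t'\in\mathcal T_k$ with $\delta=k|t-t'|_\infty\le1$. If $u$ represents a functional on $S_{t\cup t'}$, then $\Pi_tu$ and $\Pi_{t'}u$ represent it on $S_t$ and $S_{t'}$. Apply this to $\langle e,\cdot\rangle_n$, and to evaluation at a point, whose squared norm is at most $Ck^d$ by Lemma 4.1(a). Lemma 4.1(d) then gives

$$\big|\|u_t(e)\|^2-\|u_{t'}(e)\|^2\big|+|\tau_t(e)-\tau_{t'}(e)|\le C\delta\{\Lambda(e)+\|e\|_n^2\}\frac{k^d}n.\tag{5.3}$$

Theorem 2.1 rests on the next two lemmas. Only the second uses (K).

**LEMMA 5.1.** *Assume (i)–(iv), and put $\Gamma_n=\|Y-m^\circ\|_n^2-\|m-m^\circ\|^2$, where only points with $X_i\in I$ enter the first term. Uniformly over $t\in\mathcal T_k$ and $k\le K_n$,*

$$L_t=b_t+\|u_t\|^2+o_P(V_t),$$

$$\mathrm{CV}_t-\Gamma_n=b_t-\|u_t\|^2+2\tau_t-2\langle\varepsilon,g_t\rangle_n+o_P(V_t).$$

**LEMMA 5.2.** *Assume (i)–(iv) and (K). For every $\eta>0$, with $t=\hat t_k$,*

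$$\max_{k\le K_n}\Big\{\big|\|u_t\|^2-\tau_t\big|+|\langle\varepsilon,g_t\rangle_n|-\eta V_t\Big\}_+=O_P(1/n).$$

**PROOF OF THEOREM 2.1.** Write $V(k)=V_{\hat t_k}$. The two lemmas show that, for each $\eta>0$ and uniformly in $k$,

$$|\mathrm{CV}(k)-\Gamma_n-L(k)|+|L(k)-b_{\hat t_k}-\tau_{\hat t_k}|\le\eta V(k)+O_P(1/n).$$

Since $\|\varepsilon\|_n^2\to E\varepsilon_1^2>0$, this and (5.2) give

$$V(k)\le CL(k)+O_P(1/n).\tag{5.4}$$

Hence $|\mathrm{CV}(k)-\Gamma_n-L(k)|\le\eta L(k)+O_P(1/n)$ uniformly in $k$, for each $\eta>0$. Comparing $\hat k$ with a minimizer of $L(k)$ proves (2.1).

Now suppose that $b_{q_k}>0$ for every $k$. For fixed $k$ we have $\hat t_k\to^Pq_k$, so $b_{\hat t_k}\to^Pb_{q_k}$ by Lemma 4.1(d). Also $nV(k)\ge k$ for every $k$. Therefore $n\min_kV(k)\to^P\infty$. By (5.4), $n\min_kL(k)\to^P\infty$, and (2.2) follows from (2.1). ∎

**PROOF OF LEMMA 5.1.** Put $h=m-m^\circ$ and $w_t=\hat m_t-m_t$. Then $\|h\|^2\le2V_t$, and $h-g_t=m-m_t$ is orthogonal to $S_t$. By Lemma 4.2(b), the fit is unique with probability tending to one.

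The normal equations, Lemma 4.2(c), and Lemma 4.2(b) polarized in $S_{t\cup t^\circ}$ give, for $g\in S_t$,

$$\langle w_t,g\rangle_n=\langle\varepsilon,g\rangle_n+\langle h-g_t,g\rangle_n=\langle u_t,g\rangle+o_P(V_t^{1/2})\|g\|.$$

Since $\|u_t\|^2=O_P(V_t)$ by (5.2), it follows that $\|w_t-u_t\|=o_P(V_t^{1/2})$. The first assertion follows from $L_t=b_t+\|w_t\|^2$.

The residual mean square is

$$\|Y-\hat m_t\|_n^2=\|Y-m^\circ\|_n^2-2\langle\varepsilon,g_t\rangle_n-2\langle h,g_t\rangle_n+\|g_t\|_n^2-\|w_t\|_n^2 .$$

Use Lemma 4.2 again, with the identity $-2\langle h,g_t\rangle+\|g_t\|^2=b_t-\|h\|^2$. This gives

$$\|Y-\hat m_t\|_n^2=\Gamma_n+b_t-\|u_t\|^2-2\langle\varepsilon,g_t\rangle_n+o_P(V_t).\tag{5.5}$$

The leverage of $X_i$ is

$$\ell_i=\frac1n\sup_{g\in S_t}\frac{g(X_i)^2}{\|g\|_n^2}=\{1+o_P(1)\}\frac{W_t(X_i,X_i)}n,$$

which tends to zero uniformly. Let $\hat\varepsilon_i$ be the residuals. The deletion formula $\mathrm{CV}_t=n^{-1}\sum\hat\varepsilon_i^2/(1-\ell_i)^2$ (Cook and Weisberg, 1982) yields

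$$\mathrm{CV}_t=\|Y-\hat m_t\|_n^2+\{2+o_P(1)\}\,n^{-2}\sum_i\hat\varepsilon_i^2W_t(X_i,X_i).$$

Now $\|\hat\varepsilon-\varepsilon\|_n\le\|h\|_n+\|g_t\|_n+\|w_t\|_n=O_P(V_t^{1/2})$, and $V_t$ is bounded. Replacing $\hat\varepsilon_i$ by $\varepsilon_i$ in the last term therefore costs $O_P(V_t^{1/2}k^d/n)=o_P(V_t)$. Since $\tau_t=O_P(V_t)$, the second assertion follows from (5.5). ∎

**PROOF OF LEMMA 5.2.** It suffices to show that, for each $\eta\in(0,1)$, the two absolute values sum to at most $C\eta V_t+D/n$ for all $k$, with limiting probability at least $1-C\eta$. Here $D$ may depend on $\eta$, but $C$ may not.

*Truncation.* Put

$$e_i=\varepsilon_i1_{\{|\varepsilon_i|\le T\}}-E(\varepsilon_i1_{\{|\varepsilon_i|\le T\}}\mid X_i),\qquad e'=\varepsilon-e .$$

Both are centred, and $|e_i|\le2T$. By Lemma 4.3(a), $E\{\Lambda(e')+\|e'\|_n^2\}\to0$ as $T\to\infty$, uniformly in $n$.

The quantities $\|u_t(\cdot)\|$ and $\tau_t(\cdot)^{1/2}$ are seminorms. So by (5.2) we can fix $T$ such that, with probability at least $1-\eta$, replacing $\varepsilon$ by $e$ changes both absolute values by at most $\eta V_t$, for all $t$ at once.

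Choose $\lambda$ and $D_1$ so that the following event $\Omega$ has probability at least $1-\eta$ for large $n$:

- $\Lambda(e)\le\lambda$;
- $\|g\|_n^2\le2\|g\|^2$ for all $g\in\mathcal S_\kappa$ and $\kappa\le K_n$;
- $\hat t_k\in\mathcal T_k$ and $\Delta(\hat t_k)\le D_1\sqrt{k/n}$ for all $k\le K_n$.

*Fixed knots.* If $w_i$ is $\mathcal B_i$-measurable, then $\exp(\theta\sum e_iw_i-2\theta^2T^2\sum w_i^2)$ is a supermartingale for each real $\theta$. This gives the following form of the inequality of Azuma (1967):

$$P\Big(\Big|\sum e_iw_i\Big|>x,\ \sum w_i^2\le y\Big)\le2\exp\{-x^2/(8T^2y)\}.\tag{5.6}$$

Fix a nonrandom $t\in\mathcal T_k$. For the linear term take $w_i=g_t(X_i)$. On $\Omega$, $\sum w_i^2\le12nV_t$ by (5.1).

For the quadratic term write

$$n^2\{\|u_t(e)\|^2-\tau_t(e)\}=2\sum_je_jH_j(X_j),\qquad H_j(x)=\sum_{i<j}e_iW_t(X_i,x).$$

The variable $H_j(X_j)$ is $\mathcal B_j$-measurable. Put $z_\nu=\max_{l\le n}|\sum_{i\le l}e_iB_\nu(X_i)|$. Every $|H_j|$ is bounded by the single spline $g^*=B'|A_t^{-1}|z\in S_t$. On $\Omega$, Lemmas 4.1(a), 4.1(c) and 4.3(b) give

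$$\sum_jH_j(X_j)^2\le2n\|g^*\|^2\le Cnk^d\sum_\nu z_\nu^2\le C\lambda n^2k^d\le C\lambda n^3V_t .$$

Apply (5.6) to both terms, with threshold $\eta V_t+D/n$. Since

$$\frac{(\eta nV_t+D)^2}{nV_t}\ge\eta^2k+2\eta D,$$

there is $\rho>0$, independent of $D$, $t$, $k$ and $n$, such that

$$P\Big(\Omega,\ \max\big\{\big|\|u_t(e)\|^2-\tau_t(e)\big|,\ |\langle e,g_t\rangle_n|\big\}>\eta V_t+D/n\Big)\le4e^{-2\rho(k+D)}.\tag{5.7}$$

*Random knots.* Take the sets $\mathcal N_k$ of Lemma 4.4 for this $\rho$. The sum of (5.7) over all $t\in\mathcal N_k$ and all $k$ is at most $4e^{-2\rho D}\sum_ke^{-\rho k}$. This is less than $\eta$ for large $D$.

On $\Omega$, let $t'\in\mathcal N_k$ approximate $t=\hat t_k$. Then $\delta\le D_2\sqrt{k/n}$, which tends to zero uniformly in $k\le K_n$. By (5.3), the quadratic terms at $t$ and $t'$ differ by at most $\eta k^d/n$ for large $n$. By Lemmas 4.1(d) and 4.3(b),

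$$|\langle e,g_t-g_{t'}\rangle_n|\le C\lambda^{1/2}D_2\,\omega_k\frac{k^d}n,\qquad V_{t'}\le2V_t+2D_2^2\omega_k^2\frac kn .$$

Because $\omega_k\to0$, these bounds are at most $\eta V_t+D'/n$ and $3V_t+D'/n$ respectively, for some $D'$ independent of $k$ and $n$. The bounds at $t'$ therefore transfer to $t$. ∎

**PROOF OF THEOREM 2.2.** By (i), each $F_a$ is Lipschitz with a Lipschitz inverse. By (ii), observations in $I$ that are at least $r$ steps apart almost surely have distinct $a$th coordinates. Each interval $U_j=(\hat t_{k,a,j-1},\hat t_{k,a,j}]$ thus contains $N/k+O(1)$ of the $a$th coordinates. Also $N/n\to F(I)>0$.

By Lemma 4.2(a), with probability tending to one, every interval $U$ satisfies

$$c\Big(|U|-\frac2{MK_n}\Big)\le F_n\{x\in I:x_a\in U\}\le C\Big(|U|+\frac2{MK_n}\Big),$$

where $c$ and $C$ do not depend on $M$. Taking $M$ large gives $|U_j|\asymp1/k$ uniformly. This is the first part of (K).

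Let $\pi_n$ be the $a$th marginal of the restriction of $F_n-F$ to $I$. Regarding $F_a$ as a measure, we have

$$F(I)\{F_a(U_j)-1/k\}=\pi_n([0,1])/k-\pi_n(U_j)+O(1/n).$$

It therefore suffices to show that $\sum_j|\pi_n(U_j)|=O_P(\sqrt{k/n})$ uniformly in $k$. Split

$$F_n-F=\frac1n\sum_i\{\delta_{X_i}-P^r(X_{i-r},\cdot)\}+\frac1n\sum_i\{P^r(X_{i-r},\cdot)-F\}.$$

For the first part, use the one-coordinate form of Lemma 4.3(a) with $e_i=1_I(X_i)$. Take dyadic intervals $Q$ of length between $1/(2k)$ and $1/k$. Each meets a bounded number of the $U_j$. The contribution is thus at most

$$Cn^{-1}\sum_QM_e(Q)\le C\{k\Lambda(e)/n\}^{1/2}.$$

For the second part, let $p(x,y)$ be a bounded, jointly measurable density of $P^r(x,\cdot)$ on $I$, and let $f$ be the density of $F$. For almost every $y$, the average $n^{-1}\sum_ip(X_{i-r},y)$ has mean $f(y)$. Its variance is at most $Cn^{-1}\{1+\sum_j\alpha(j)\}$, by the covariance inequality for bounded strongly mixing variables. Integrating over $y$ shows that the second part has total variation $O_P(n^{-1/2})$ on $I$. ∎

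**PROOF OF THEOREM 3.1.** Let $\mu$ be continuous on $[0,1]$, with $\int\mu=0$ and $|\mu|\le1/40$. Consider the transition density $1+12\mu(x)(y-\tfrac12)$, which has the form used in the simulation of Burman and Nolan. The uniform law is stationary, and $m=\tfrac12+\mu$. The conditional variance $\sigma^2=\tfrac1{12}-\mu^2$ satisfies $0.99\le12\sigma^2\le1$.

*One scale.* Fix $k\ge1000$ and $w>0$, and put $K_n=2k$. Suppose that $\mu$ is a linear spline on the equispaced knots $q=(j/k)$, with slope jumps $J_j$ satisfying $|J_j|\ge wk$ for $0<j<k$. We let $n\to\infty$ with $k$ fixed.

By compactness and Lemma 4.1(d), $b_t$ is bounded away from zero on $\mathcal T_l$ for $l<k$. We may therefore take $t^\circ=q$ for large $n$.

Let $U$ be the $(k-1)$-dimensional space spanned by the functions $(1-\Pi_q)1_{(j/k,1]}$. Let $y\in U$ represent $\langle\varepsilon,\cdot\rangle_n$ on $U$. Write

$$-y/2=(1-\Pi_q)s,\qquad s=\sum_j\theta_j1_{(j/k,1]} .$$

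The $\theta_j$ are the jumps of the piecewise linear function $-y/2$. Hence $\sum\theta_j^2\le Ck\|y\|^2$, with an absolute constant.

If $\|y\|^2\le k/n$, give order $k$ the knots $t_j=j/k-\theta_j/J_j$. Otherwise, and for all other orders, use equispaced knots. Then

$$\Delta(\hat t_k)\le2\sum_j|\theta_j/J_j|\le C_1w^{-1}\sqrt{k/n},\tag{5.8}$$

with $C_1$ absolute, and $\hat t_k\in\mathcal T_k$ for large $n$. The rest of this step takes place on the event $\|y\|^2\le k/n$.

Move each kink of $m$ from $j/k$ to $t_j$, replacing $J_j(x-j/k)_+$ by $J_j(x-t_j)_+$. This gives $\tilde m\in S_t$ with $\tilde m-m=s+R$. The remainder $R$ is piecewise linear and of size $O(n^{-1/2})$. It vanishes except between $j/k$ and $t_j$, on intervals of length $O(n^{-1/2})$. Therefore

$$m_t-m=(1-\Pi_t)(s+R)=-y/2+R+z,\qquad z=(\Pi_q-\Pi_t)s-\Pi_tR .$$

Both $\|R\|$ and $\|z\|$ are $o(n^{-1/2})$. Since $z\in S_{t\cup q}$, Lemma 4.3(b) gives $\langle\varepsilon,z\rangle_n=o_P(1/n)$.

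To treat $R$, let $e_i=\varepsilon_i$ when $X_i$ is within $n^{-1/4}$ of a knot of $q$, and $e_i=0$ otherwise. Lemma 4.3(a) gives $M_e(I)=o_P(n^{1/2})$. Inequality (5.12) below then gives $\langle\varepsilon,R\rangle_n=o_P(1/n)$.

Let $q'$ be the equispaced system of order $2k$. By Lemma 5.1 and (5.3), up to terms $o_P(1/n)$,

$$L(k)=\|u_q\|^2+\tfrac14\|y\|^2,\qquad\mathrm{CV}(k)-\Gamma_n=2\tau_q-\|u_q\|^2+\tfrac54\|y\|^2,$$

$$L(2k)=\|u_{q'}\|^2,\qquad\mathrm{CV}(2k)-\Gamma_n=2\tau_{q'}-\|u_{q'}\|^2 .$$

The spaces $U$, $S_q$ and $S_{q'}$ have dimensions $D=k-1$, $k+1$ and $2k+1$. By the martingale central limit theorem, each of $12n\|y\|^2$, $12n\|u_q\|^2$ and $12n\|u_{q'}\|^2$ converges in law to a Gaussian quadratic form. That form has mean in $[0.99D,D]$ and variance at most $2D$. The ergodic theorem shows that $12n\tau_q$ and $12n\tau_{q'}$ converge to the corresponding means.

By Chebyshev's inequality, all three forms are within $k/100$ of their means with probability at least $1-C/k$. This also ensures that $\|y\|^2\le k/n$. Thus, for large $n$ and with probability at least $1-C/k$, we have in units of $k/(12n)$

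$$L(k)\le1.28,\qquad L(2k)\ge1.96,\qquad\mathrm{CV}(k)-\Gamma_n\ge2.15,\qquad\mathrm{CV}(2k)-\Gamma_n\le2.05 .$$

Every other order $l\le2k$ has a fixed positive bias, so its loss exceeds $1.96$ units for large $n$. On this event $\hat k\ne k$, and so

$$L(k)\le1.28\,\frac k{12n},\qquad L(\hat k)\ge1.96\,\frac k{12n}.\tag{5.9}$$

*All scales.* Let $z_k$ be the linear spline with values $(-1)^i$ at $i/k$. It has integral zero and slope jumps $\pm4k$. We construct $\mu=\sum_jw_jz_{k_j}$, with partial sums $\mu_j$, starting from $w_1=1/80$. Given $w_j$, proceed as follows.

1. Choose a power of two $k_j\ge1000$, larger than its predecessors, such that $a_{k_j}\ge C_1/w_j$ and all slope jumps of $\mu_j$ have size at least $w_jk_j$.

2. Choose $n_j\ge k_j^2$, larger than its predecessors, such that the first step applies to $\mu_j$ at $n=n_j$. Then (5.9) has probability at least $1-C/k_j$ under $\mu_j$.

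3. Choose $w_{j+1}\in(0,w_j/2]$ so small that $12n_jw_{j+1}\le1/j$ and $2w_{j+1}\le10^{-3}\{k_j/(12n_j)\}^{1/2}$.

At $n=n_j$ use the knot rule built for $\mu_j$, regarded as a fixed function of the data. At all other sample sizes use equispaced knots. Put $K_n=2k_j$ for $n_j\le n<n_{j+1}$, and $K_n=1$ for $n<n_1$. Then (iv) holds, and (5.8) gives the required bound on $\Delta$.

We have $\sup|\mu-\mu_j|\le2w_{j+1}$. Passing from $\mu_j$ to $\mu$ therefore changes the law of the sample of size $n_j$ by at most $1/j$ in total variation. It changes each $L(l)^{1/2}$ by at most $2w_{j+1}$. The ratio of the losses in (5.9) remains above $3/2$, with probability tending to one.

Finally, $\mu(0)-2\mu(1/k_j)+\mu(2/k_j)=4w_j\ne0$ for every $j$. So $\mu$ is not linear near zero, and is not a linear spline. ∎

**PROOF OF LEMMA 4.1.** (a) All merged spacings are at most $\gamma/\kappa$. Among three consecutive merged knots, two come from the same system. Hence two adjacent spacings sum to at least $1/(\gamma\kappa)$. The first and last spacings are each at least $1/(\gamma\kappa)$. Since $v\ge1$, the claim about supports follows.

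For arbitrary univariate knots, de Boor's stability theorem states that

$$\int\Big(\sum\theta_\nu B_\nu\Big)^2dx\asymp\sum\theta_\nu^2\,|\operatorname{supp}B_\nu|,$$

with constants depending only on $v$ (DeVore and Lorentz, 1993, Chapter 5, Section 4). Take Kronecker products of the Gram matrices and use (i).

(b) A univariate B-spline has values in $[0,1]$ and total variation at most 2. Therefore $\sum_Q\operatorname{osc}_Q(B_\nu)\le C(J/\kappa)^{d-1}$. Each $Q$ meets a bounded number of supports, so $\operatorname{osc}_Q(g)^2\le C\sum_\nu\theta_\nu^2\operatorname{osc}_Q(B_\nu)$. Sum over $Q$ and use (a).

(c) By (a), the eigenvalues of $k^dA_t$ lie in a fixed interval $[c,C]$. Also $(v+1)^{-d}\le\sum_\nu B_\nu(x)^2\le1$. This proves the first claim.

The second uses the decay of inverses of band matrices (Demko, 1977). Expand

$$(k^dA_t)^{-1}=C^{-1}\sum_{j\ge0}(1-k^dA_t/C)^j .$$

The $(\nu,\nu')$ entry of the $j$th power vanishes when $jv<|\nu-\nu'|_\infty$, and is at most $(1-c/C)^j$ in absolute value. The entries of $(k^dA_t)^{-1}$ thus decay geometrically in $|\nu-\nu'|_\infty$. Their absolute row and column sums are therefore bounded.

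(d) The B-splines of degree one move by at most $C\delta$ in supremum norm when $t$ is replaced by $t'$. In the recurrence that raises the degree, all nonzero denominators are at least $1/(\gamma k)$. Induction on the degree, followed by taking products, gives $\sup|B_{\nu,t}-B_{\nu,t'}|\le C\delta$.

These differences have bounded overlap and supports of volume $O(k^{-d})$. By (a), $\|(1-\Pi_{t'})\Pi_t\|\le C\delta$, and the same holds with $t$ and $t'$ interchanged. The first bound follows from

$$\Pi_t-\Pi_{t'}=(1-\Pi_{t'})\Pi_t-\Pi_{t'}(1-\Pi_t).$$

Let $m_0$ have Lipschitz constant $H$. Pick $x_\nu\in\operatorname{supp}B_{\nu,t}$, and set $g=\sum m_0(x_\nu)B_{\nu,t}$ and $g'=\sum m_0(x_\nu)B_{\nu,t'}$. Both bases sum to one, so $|g-m_0|\le CH/k$ and $|g-g'|\le C\delta H/k$. Now

$$m_t-m_{t'}=(\Pi_t-\Pi_{t'})(m-g)+(1-\Pi_{t'})(g-g').$$

We may therefore take $\omega_k=C\inf_{m_0}(\|m-m_0\|+H/k)$. This tends to zero because Lipschitz functions are dense in $L^2(I,F)$. ∎

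**PROOF OF LEMMA 4.2.** Let $\beta_s(x)$ be the total variation norm of $s^{-1}\sum_{j=0}^{s-1}P^j(x,\cdot)-F$. We first show that $\int\beta_s\,dF\to0$.

By ergodicity, for almost every $x$ and any $\eta>0$ there is $j_0$ such that the chain started at $x$ visits $I$ between times $r$ and $j_0$ with probability at least $1-\eta$. By (ii) and invariance of $F$, the law of the chain at time $j_0$, restricted to this event, has a bounded density $\psi$ with respect to $F$. After $j$ further steps this density becomes $E\{\psi(X_{-j})\mid X_0=\cdot\,\}$. Its Cesàro averages converge in $L^1(F)$ to $\int\psi\,dF$, by the ergodic theorem. Hence $\limsup_s\beta_s(x)\le2\eta$, and bounded convergence proves the claim.

Write $Fh=\int h\,dF$. For $h$ supported on $I$ and $j\ge r$, (ii) gives $|P^jh|\le c_0F|h|$. Extending a decomposition from the proof of Lemma 4.2 of Burman and Nolan, put

$$U_n(h)=\frac1s\sum_{j=r}^{r+s-1}\frac1n\sum_{i=1}^n\{h(X_i)-P^jh(X_{i-j})\}.$$

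Shifting indices in the sums of $P^jh$ gives

$$|F_nh-Fh-U_n(h)|\le\varrho_{n,s}F|h|,\qquad\varrho_{n,s}=c_0\Big\{F_n\beta_s+\frac{2(r+s)}n\Big\}.\tag{5.10}$$

Here $\limsup_nE\varrho_{n,s}\to0$ as $s\to\infty$.

For each $j$, the inner sum in $U_n(h)$ splits into $j$ martingales according to the residue of $i$ modulo $j$. Their increments have conditional variance at most $c_0Fh^2$. Thus $EU_n(h)^2\le C_sFh^2/n$. Bernstein's inequality for martingales (Freedman, 1975) also gives

$$P\{|U_n(1_Q)|>\eta F(Q)\}\le C_s\exp\{-c_{s,\eta}nF(Q)\}.$$

By (i) and (iv), the sum of these probabilities over the $(MK_n)^d$ cubes tends to zero. With (5.10) this proves (a).

The variance bound, (5.10) and the Cauchy–Schwarz inequality give

$$\sum_Q\frac{\{(F_n-F)(h_n1_Q)\}^2}{F(Q)}\le\Big\{O_P\Big(\frac{C_s(MK_n)^d}n\Big)+2\varrho_{n,s}^2\Big\}\|h_n\|^2 .$$

Since $s$ is arbitrary, the left side is $o_P(1)\|h_n\|^2$. So (b) and (c) hold uniformly over functions that are constant on the cubes.

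For $g\in\mathcal S_\kappa$, let $\bar g$ be its $F$-average on each cube. By Lemma 4.1(b) and part (a), with probability tending to one,

$$\|g-\bar g\|^2+\|g-\bar g\|_n^2\le CM^{-1}\|g\|^2$$

for all such $g$. Also $\|h_n\|_n=O_P(1)\|h_n\|$. Let $n\to\infty$ and then $M\to\infty$. ∎

**PROOF OF LEMMA 4.3.** *Comparison with independent variables.* We use term-by-term replacement in the convex order, a standard device (Kwapień and Woyczyński, 1992). Let $Z_i^*$ be independent copies of $Z_1$, and let $\zeta_i$ be independent random signs. Let $\phi_i$ be square integrable maps into a finite-dimensional space with seminorm $|\cdot|_*$, vanishing when $x\notin I$. We claim that

$$E\Big|\sum_i\big[\phi_i(Z_i)-E\{\phi_i(Z_i)\mid\mathcal B_{i-r}\}\big]\Big|_*^2\le CE\Big|\sum_i\zeta_i\phi_i(Z_i^*)\Big|_*^2.\tag{5.11}$$

Let $G$ be the law of $Z_1$, and $G'$ the conditional law of $Z_i$ given $\mathcal B_{i-r}$. By (ii), $G'\le c_0G$ on $I\times\mathbb R$. For a convex function $\Phi$ and a point $w$, put

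$$\psi(z)=\tfrac12\{\Phi(w+2\phi_i(z))+\Phi(w-2\phi_i(z))\}-\Phi(w).$$

This is nonnegative and vanishes when $x\notin I$. Symmetrization, the bound on $G'$, and convexity give in turn

$$\int\Phi(w+\phi_i-G'\phi_i)\,dG'\le\Phi(w)+G'\psi\le\Phi(w)+c_0G\psi\le E\Phi\{w+2c_0\zeta_i\phi_i(Z_i^*)\}.$$

Within a residue class modulo $r+1$, all terms before the $i$th are $\mathcal B_{i-r}$-measurable. We can therefore replace the terms one at a time, beginning with the last. By Jensen's inequality, the expected squared seminorm of the independent sum over one class is at most that of the full sum. Adding the $r+1$ classes proves (5.11).

Apply (5.11) to the arrays $\phi_i=(e_i1_{\{i\le l\}}1_R(X_i))_{l,R}$, first for finitely many levels and boxes. Then pass to a countable determining family of boxes by monotone convergence. After conditioning on the $Z_i^*$, it remains to prove the following statement. For fixed points $x_i\in I$ and numbers $a_i$, put

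$$M(Q)=\max_l\sup_{R\subset Q}\Big|\sum_{i\le l}\zeta_ia_i1_R(x_i)\Big|,\qquad\mu(Q)=\sum_{x_i\in Q}a_i^2 .$$

Then $E\sup_j\sum_{Q\in\mathcal D_j}M(Q)^2\le C\mu(I)$.

*The bound for random signs.* Normalize $\mu(I)=1$ and discard cubes of mass zero. A sum over a box is a signed combination of $2^d$ sums over orthants. The multiparameter Doob inequality (Cairoli, 1970) bounds the fourth moment of the maximum over $l$ and orthants by $(4/3)^{4(d+1)}$ times that of the full sum. Hence $EM(Q)^4\le C\mu(Q)^2$.

Say that a dyadic cube has class $s$ if $2^{-s-1}<\mu(Q)\le2^{-s}$. The maximal cubes $\bar Q$ of class $s$ are disjoint, and there are at most $2^{s+1}$ of them. Each contains at most one cube of class $s$ at any level. Call $\bar Q$ *active* at level $j$ if it contains one. The levels at which $\bar Q$ is active form an interval. Since $M$ increases with the cube,

$$\sum_{Q\in\mathcal D_j}M(Q)^2\le\sum_s\sum_{\bar Q\text{ active}}EM(\bar Q)^2+\sum_s\sum_{\bar Q\text{ active}}\{M(\bar Q)^2-EM(\bar Q)^2\}.$$

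The first double sum is at most $C\sum_{Q\in\mathcal D_j}2\mu(Q)\le C$.

For fixed $s$, the terms of the second are independent, with variances at most $C4^{-s}$. Order the cubes once by the level at which they become active, and once by the level at which they cease to be active. The sum over active cubes is a difference of two partial sums, one in each ordering. By Doob's inequality, its supremum over $j$ has expectation at most $C2^{-s/2}$.

Summing over $s$ proves (a). The argument for one coordinate is the same.

*Splines.* Let $e$ be centred, let $R\subset Q$ be a box, and let $p$ be a polynomial of degree at most $v$ in each variable. Rescale $R$ to the unit cube. The coefficients of $p$ are then at most $C\sup_R|p|$, and each monomial is an average of indicators of boxes. Hence, for $l\le n$,

$$\Big|\sum_{i\le l}e_i1_R(X_i)p(X_i)\Big|\le CM_e(Q)\sup_R|p|.\tag{5.12}$$

Take $\kappa\le2^j<2\kappa$. The knots of $g\in\mathcal S_\kappa$ cut each $Q\in\mathcal D_j$ into a bounded number of boxes. So

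$$\Big|\sum_{i\le l}e_ig(X_i)\Big|\le C\sum_{Q\in\mathcal D_j}M_e(Q)\sup_Q|g| .$$

Lemma 4.1(a) gives $\sum_Q\sup_Q|g|^2\le C\kappa^d\|g\|^2$. The Cauchy–Schwarz inequality now proves the first bound in (b).

For the second, take $g=B_\nu$. Each support meets a bounded number of cubes, and each cube meets a bounded number of supports. ∎

**PROOF OF LEMMA 4.4.** For each $a$, the sequence $\Psi_a(t_{a,j})-j/k$ starts at zero and has total variation at most $D_1\sqrt{k/n}$. Write it as the difference of two nondecreasing sequences that start at zero and obey the same bound. Round both down to multiples of $D/\sqrt{nk}$, where $D$ is to be chosen.

Each rounded sequence is coded by a nondecreasing sequence of $k$ integers in $[0,N_0]$, where $N_0=\lfloor D_1k/D\rfloor$. The number of such codes is

$$\binom{k+N_0}{N_0}\le\exp\{k\,h(D_1/D)\},\qquad h(x)=x\log\{e(1+1/x)\}.$$

The function $h$ is increasing and tends to zero with $x$. Choose $D$ so that $2d\,h(D_1/D)\le\rho$.

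Form $\mathcal N_k$ by selecting one system for each collection of $2d$ codes that occurs. Two systems with the same codes differ by at most $CD/\sqrt{nk}$, because the $\Psi_a^{-1}$ are Lipschitz. Take $D_2=CD$. ∎
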